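# Close the Gap: Mean-Field iVAEs Recover the Sources at a Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable latent variable models are commonly estimated with variational autoencoders (VAEs) whose encoders are factorized Gaussians. The known consistency theorem for this estimator requires the encoder to represent the true posterior, which such encoders can do only for affine mixings. For a fixed near-deterministic decoder, the evidence lower bound (ELBO) even tends to a biased objective: the log-likelihood minus the contrast of independent mechanism analysis (IMA). We prove that the mean-field identifiable VAE (iVAE) is nevertheless consistent. For noise-free data from any smooth bi-Lipschitz mixing, possibly into a higher-dimensional space, maximizers of the ELBO over unrestricted decoders of precision $\gamma^2$ recover the sources with error $O_P(\gamma^{-1/3}\log^{1/6}\gamma)$. The error improves to $O_P(1/\gamma)$ exactly when the mixing satisfies IMA. For every other mixing, we prove that the exponent $1/3$ is sharp for encoders with bounded variance ratios, provided that there are two sources or that the ratios are Lipschitz. In an identifiable model, the gap thus governs how fast the latents are recovered, but leaves their limit unchanged.

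## 1 Introduction

Nonlinear independent component analysis (ICA) is not identifiable from i.i.d. data [9], but it becomes identifiable when the source distribution depends on an observed auxiliary variable [10, 11]. The iVAE of Khemakhem et al. [11] turns this into an estimator by training a VAE [13] with conditional priors. Similar estimators are used in causal representation learning, e.g., in [17].

Identifiability does not imply that this estimator finds the sources. The consistency theorem in [11, Thm. 4] assumes that the variational family contains the true posterior, whereas the implementation uses factorized Gaussians. With a Gaussian decoder, these can equal the posterior only if the decoder is affine [19]. The theorem therefore does not cover the nonlinear problems for which the method was designed.

Reizinger et al. [18] computed the resulting gap for a fixed smooth decoder. As the decoder variance vanishes, it tends to the IMA contrast [8], which penalizes non-orthogonal Jacobian columns. They argued that this is helpful when the true mixing has orthogonal columns, and suggested that their analysis could lead to consistency guarantees for identifiable VAEs. For other mixings, however, their formula appears to predict a bias that persists at zero noise.

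We show that this bias disappears when the decoder is optimized *before* the limit is taken. A decoder can have nearly orthogonal columns on a fine scale while following an arbitrary mixing on a coarse scale. The cost of this fine structure sets the rate of recovery.

Our **contributions** are the following:

- we close the mean-field gap for every smooth bi-Lipschitz mixing (§3.1);
- we prove that every mean-field iVAE with a nearly optimal ELBO recovers the sources, with an explicit rate and without assuming that its decoder is injective or continuous (§3.2);
- we prove lower bounds that separate IMA mixings from all others, and that match the cube-root rate for two classes of encoders (§3.3).

## 2 Background

**Nonlinear ICA with an auxiliary variable.** The label $U$ is uniform on a finite set $\mathcal U$. Given $U=u$, the sources $S\in\mathbb R^d$ have density $p^*_u$. We observe $U$ and $X=f_*(S)\in\mathbb R^D$, where $D\ge d\ge2$. We write $J$ for the Jacobian of $f_*$ and $G=J^\top J$.

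**Mean-field VAEs.** A VAE consists of priors $(p_u)_{u\in\mathcal U}$, a decoder and an encoder,
$$
p(x|z)=\mathcal N\big(f(z),\gamma^{-2}I_D\big),\qquad q(z|x,u)=\mathcal N\big(\mu(x,u),\operatorname{diag}\sigma(x,u)^2\big).
$$
For fixed $\gamma$, all three are trained to maximize the expectation of
$$
\mathrm{ELBO}(x,u)=\mathbb E_q[\log p(x|z)]-\mathrm{KL}\big[q(\cdot|x,u)\,\|\,p_u\big].
$$
We abbreviate $\mu(f_*(s),u)$ by $\mu_u(s)$, and likewise for $\sigma$ and $q$.

**The deterministic limit and IMA.** The IMA contrast of $f_*$ is $\frac12\sum_k\log G_{kk}-\frac12\log\det G$. The mixing *satisfies IMA* if this vanishes, i.e., if $G$ is diagonal everywhere. For $D=d$ and a fixed smooth invertible decoder, the ELBO optimized over the encoder tends to the log-likelihood minus the decoder's contrast as $\gamma\to\infty$ [18, Thm. 1].

The ground truth does not generally maximize this limit. Along the decoders $z\mapsto f_*(z+tz_je_i)$ with $i\ne j$, the likelihood is stationary at $t=0$, while the expected contrast has derivative $\mathbb E[G_{ij}/G_{jj}]$.

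## 3 Theory

We impose regularity on the ground truth and the priors only.

**Assumption 1** (Smooth mixing, unrestricted VAE). *For some constant $K$:*

1. *$f_*$ is $C^3$, its derivatives of orders one to three are bounded by $K$, and $|f_*(s)-f_*(s')|\ge|s-s'|/K$;*
2. *the model's family of priors contains $(p_u^*)_u$, and each density $p$ in it is positive and $C^2$, with $\|\nabla^2\log p\|\le K$, $|\log p(0)|+|\nabla\log p(0)|\le K$ and $p(z)\le Ke^{-|z|^2/K}$;*
3. *the latent dimension is $d$, and $f,\mu,\sigma$ are arbitrary measurable maps.*

These priors need not factorize. To recover individual sources, we use the location-scale model and the variability condition of [11].

**Assumption 2** (Gaussian iVAE). *All priors are Gaussian with diagonal covariance, and the differences between the natural parameter vectors of the $p^*_u$ span $\mathbb R^{2d}$.*

We measure the quality of a VAE by its *deficit*
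$$
\Delta=\mathbb E\log\frac{p^*_U(S)}{\sqrt{\det G(S)}}+\frac{D-d}2\log\frac{\gamma^2}{2\pi}-\mathbb E[\mathrm{ELBO}(X,U)],
\qquad \varepsilon=\big(\max(\Delta,0)+\gamma^{-2}\big)^{1/2}. \tag{1}
$$
Maximizing the ELBO is the same as minimizing $\Delta$. For $D=d$, the deficit is the KL divergence from the data to the model plus the variational gap. In general, $\Delta\ge-C/\gamma^2$ (Appx. A.1). Asymptotic statements refer to a sequence of VAEs with $\gamma\to\infty$, and $Y=O_P(r)$ means that $Y/r$ is bounded in probability.

**Definition 1** (Recovery error). *A sequence of VAEs has error $O_P(r)$ if*
$$\psi_\gamma(\mu(X,U))-S=O_P(r),$$
*where each $\psi_\gamma$ is a permutation followed by a coordinate-wise affine map, and the coefficients of $\psi_\gamma$ and $\psi_\gamma^{-1}$ are bounded. Error $o_P(r)$ is defined analogously.*

### 3.1 Closing the gap

**Theorem 1** (The gap closes for every mixing). *Under Assumption 1, for all large $\gamma$ there is a VAE with*
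$$\Delta\le C\gamma^{-2/3}\log^{1/3}\gamma .$$
*Its ratios $\sigma_k/\sigma_l$ are bounded and Lipschitz, uniformly in $\gamma$. If $f_*$ satisfies IMA, there is a VAE with $\Delta\le C\gamma^{-2}$.*

The proofs of this section's results are in Appx. B. We first describe the construction.

**Shearing within small cubes removes the contrast.** Factor $G=V^\top H^2V$, with $V$ unit triangular and $H$ diagonal. In the sheared coordinates $Vs$, the mixing has orthogonal columns. A global shear would entangle the sources, so we apply it separately in each cube of side $\ell$, modulo $\ell$. This preserves volume and moves points by only $O(\ell)$.

The remaining contrast and the mismatch with the priors both cost $O(\ell^2)$. Near the cuts, the encoder must reduce its variance, which costs about $1/(\gamma\ell)$. The two costs balance at $\ell\approx\gamma^{-1/3}$.

### 3.2 Self-consistency and recovery of the sources

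We next show that *every* VAE with small deficit is close to the ground truth. The decoder may be many-to-one, and the encoder sees $U$, so it might use a different code for each label. The first step is a counterpart of the self-consistency result in [18] that holds for arbitrary decoders. Let $D_r\mu(s)$ be the matrix with columns $(\mu(s+re_i)-\mu(s))/r$.

**Proposition 1** (IMA holds on fine scales). *Under Assumption 1, suppose $\Delta\to0$. Then $\sigma_U(S)=O_P(\varepsilon)$. Moreover, whenever $1/\gamma\le r=o(1/(\gamma\varepsilon))$, there is a random matrix $B$ such that*
$$
D_r\mu_U(S)=\gamma\operatorname{diag}(\sigma_U(S))\,\big(B+o_P(1)\big),\qquad B^\top B=G(S). \tag{2}
$$

In orthonormal coordinates on the data manifold, the rows of $B$ are orthonormal. The encoder thus obeys IMA on these scales, whatever the true mixing is. Its concentration also prevents it from hiding the label in the code.

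**Proposition 2** (The ELBO matches density ratios). *Under Assumption 1, suppose $\Delta\to0$. Then, for all $u,u'$, we have $\mu_{u'}(S)-\mu_u(S)=O_P(\varepsilon^2)$ and*
$$
\log\frac{p_{u'}}{p_u}\big(\mu_u(S)\big)=\log\frac{p^*_{u'}}{p^*_u}(S)+O_P(\varepsilon). \tag{3}
$$

Without its error term, (3) is the usual starting point of identifiability proofs with auxiliary variables [10, 11]. Here it follows from the value of the ELBO, also for dependent sources. It yields our main result.

**Theorem 2** (Mean-field iVAEs are consistent). *Under Assumptions 1 and 2, every sequence of VAEs with $\Delta\to0$ has error $O_P(\varepsilon)$. In particular, if the expected ELBO is within*

1. *$o(1)$ of its supremum, the error tends to zero in probability;*
2. *$O(\gamma^{-2/3})$ of its supremum, the error is $O_P(\gamma^{-1/3}\log^{1/6}\gamma)$;*
3. *$O(\gamma^{-2})$ of its supremum and $f_*$ satisfies IMA, the error is $O_P(1/\gamma)$.*

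**The gap takes the place of injectivity.** Fitting the data distribution alone would not suffice. Reduce all prior variances by a small $v>0$, and let $\xi$ be a periodic map that sends the uniform law on the unit cube to $\mathcal N(0,vI)$. As $N\to\infty$, the decoders $z\mapsto f_*(z+\xi(Nz))$ reproduce the observation laws of the true model. Yet their latents differ from the sources by noise of variance $v$. Theorem 2 shows that the ELBO excludes such solutions.

### 3.3 The price of violating IMA

Fix any $L\ge1$. We consider encoders with $\sigma_k/\sigma_l\le L$ for all $k,l$, in either of two settings:

- **(a)** $d$ is arbitrary and the maps $x\mapsto\log(\sigma_k/\sigma_l)$ are $L$-Lipschitz;
- **(b)** $d=2$.

The decoder, the encoder mean and the overall scale of the variances remain unrestricted. For large $L$, the VAEs of Theorem 1 belong to these classes, so items 1 and 2 of Theorem 2 hold within them.

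**Theorem 3** (Lower bounds). *Let Assumptions 1 and 2 hold, and suppose that $f_*$ does not satisfy IMA. Consider any sequence of VAEs with $\Delta\to0$.*

1. *The error is not $o_P(1/(\gamma\varepsilon))$, and $\liminf\gamma\Delta>0$.*
2. *In setting (a) or (b), the error is not $o_P\big(\min\{\gamma^{-1/3},1/(\gamma\varepsilon^2)\}\big)$, and $\liminf\gamma^{2/3}\Delta>0$.*

Omitting logarithmic factors, the three theorems give the following rates.

| Mixing and encoders | Optimal deficit | Error of near-maximizers |
|---|---|---|
| IMA | at most $\gamma^{-2}$ | at most $\gamma^{-1}$ |
| not IMA, unrestricted | between $\gamma^{-1}$ and $\gamma^{-2/3}$ | between $\gamma^{-2/3}$ and $\gamma^{-1/3}$ |
| not IMA, (a) or (b) with large $L$ | $\gamma^{-2/3}$ | $\gamma^{-1/3}$ |

**Why smooth bending cannot replace the cuts.** Bending the coordinates smoothly on the scale $\ell$ would cost only about $(\gamma\ell)^{-2}$, much less than the cuts. However, the bent coordinates must stay orthogonal, and the prior prescribes their volume element. For $d=2$, these two conditions are the equations of one-dimensional isothermal gas dynamics. We use their conservation laws to show that rapid oscillations cannot persist unless they cost as much as cuts.

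## 4 Limitations

**The near-deterministic regime.** Our results concern the population ELBO, noise-free data and a known latent dimension. They do not say whether gradient descent finds the required fine structure, and we report no experiments. A network of fixed capacity need not reach $\Delta\to0$.

**Sharpness.** Consistency is proved for unrestricted encoders in every dimension. The matching lower bound is proved only in settings (a) and (b), and only up to logarithms. We conjecture that the exponent $1/3$ is sharp without these restrictions.

## 5 Discussion

**On the inductive bias of the ELBO.** Theorem 1 does not contradict [18], whose remainder term is not uniform over decoders. It shows that the limit $\gamma\to\infty$ does not commute with optimization. With a single label, Theorem 1 applies to every regular decoder that generates the data, however entangled. At unlimited capacity, an IMA representation therefore has an advantage of at most $O(\gamma^{-2/3}\log^{1/3}\gamma)$ over approximations of the others.

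**Implications for derivatives.** By (2), a consistent encoder has orthogonal fine-scale difference quotients even when the true unmixing does not. Recovery of the latents therefore does not justify reading structure off the encoder's Jacobian.

**Extensions to related work.** The closest result is [11, Thm. 4]. For noise-free location-scale models, we remove its assumption on the variational family, drop injectivity of the learned decoder, and obtain rates. Dai and Wipf [5] close the gap with full-covariance encoders. Shekhovtsov et al. [19] characterize exactly tight VAEs and prove a stability result on finite spaces. Our Lemma 1 is a local, quantitative Gaussian analogue, and uses their observation that the encoder's natural parameters must be affine. Kim et al. [12] study collapsed local optima of iVAEs. The works [1, 4, 20] obtain identifiability from orthogonality conditions on the mixing, which Theorem 2 does not require.

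**Origins of the techniques.** Triangular maps reduced modulo a lattice are familiar from precoding [22]. The exponent $2/3$ arises from a similar balance in Müller's model of microstructure [14]. Our proof for setting (b) follows the compensated compactness method of Murat, Tartar and DiPerna [7, 15, 16, 21], which was applied to singularly perturbed energies in [2, 6].

**Conclusion.** The mean-field iVAE recovers the sources in the deterministic limit, although its encoder cannot represent the true posterior. Orthogonality of the mixing determines the rate of this recovery.

# Appendix

## A Complementary notes

Throughout, $\nu=1/\gamma$ is small. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the assumptions, on $L$ and on a fixed radius $R$, but not on $\gamma$ or the VAE. Products, quotients and logarithms of vectors are coordinate-wise. We write $\operatorname{avg}_E$ for the Lebesgue average over $E$.

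The fixed laws $p_u^*$ are mutually absolutely continuous. It therefore suffices to prove an $O_P$ or $o_P$ statement about functions of $S$ under one of them.

### A.1 The deficit as a divergence

Fix $u$ and omit it from the notation. Define
$$
k(s|z)=\frac{\sqrt{\det G(s)}}{(2\pi\nu^2)^{d/2}}\,e^{-|f_*(s)-f(z)|^2/2\nu^2},\qquad Q=p^*(s)q(z|s),\qquad P=p(z)k(s|z).
$$
Let $\Lambda=\log(P/Q)$, let $t(z)=\operatorname{dist}(f(z),f_*(\mathbb R^d))/\nu$, and let $(S,Z)\sim Q$. By (1), $\Delta$ is the average over $u$ of $\Delta_u=-\mathbb E\Lambda$.

Lemma 2 gives $\mathbb E e^{\Lambda+t^2/4}\le1+C\nu^2$. By Jensen's inequality, $\mathbb Et^2/4\le\Delta_u+C\nu^2$. In particular $\Delta_u\ge-C\nu^2$ for all $u$, and so $\Delta_u\lesssim\varepsilon^2$. Also,
$$\mathbb E(e^{\Lambda/2}-1)^2\le\mathbb E[e^\Lambda-1-\Lambda]\le\Delta_u+C\nu^2 .$$
Consequently,
$$
\int\mathcal E(s)\,ds\lesssim\varepsilon^2,\qquad\text{where}\quad \mathcal E(s)=\int\big[(\sqrt Q-\sqrt P)^2+Qt^2\big]dz. \tag{4}
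$$
We have $(Q+P)\min(1,\Lambda^2)\lesssim(\sqrt Q-\sqrt P)^2$, and the $z$-marginal of $P$ is at most $(1+C\nu^2)p$. Hence
$$
\iint(Q+P)\min(1,\Lambda^2)\lesssim\varepsilon^2,\qquad \mathrm{TV}(\operatorname{law}Z,\,p)\lesssim\varepsilon. \tag{5}
$$
If $\varepsilon\to0$, then $Z=O_P(1)$. Given $S$, the event $|Z_k|\ge|\mu_k(S)|$ has probability at least $1/2$, so $\mu(S)=O_P(1)$ as well.

### A.2 Local affine fits

Put $\delta(c)^2=\nu^2+\operatorname{avg}_{B(c,\nu)}\mathcal E$. Call a point $c$ with $|c|\le R$ *good* if $\delta(c)\le\delta_0$, where $\delta_0$ is a sufficiently small constant. The next lemma is proved in Appx. C.2.

**Lemma 1** (Local rigidity). *For each good $c$ there are $m_c\in\mathbb R^d$, $\tau_c\in(0,\infty)^d$ and $B_c$ with $B_c^\top B_c=G(c)$, such that*
$$
g_c(s)=m_c+\gamma\operatorname{diag}(\tau_c)B_c(s-c),\qquad \kappa_c(s)=\Big|\frac{\mu(s)-g_c(s)}{\tau_c}\Big|+\Big|\log\frac{\sigma(s)}{\tau_c}\Big|
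$$
*satisfy*
$$\operatorname{avg}_{B(c,\nu)}\min(1,\kappa_c^2)\lesssim\delta(c)^2. \tag{6}$$
*If $p$ is Gaussian, then for all $w\in\mathbb R^d$,*
$$
\Big|\log\frac{p(m_c+\tau_cw)\sqrt{\det G(c)}\prod_k\tau_{c,k}}{\nu^d\,p^*(c)}\Big|\lesssim\delta(c)(1+|w|^2). \tag{7}
$$

Let $c,c'$ be good with $|c-c'|\le\nu$. By (6), both $\kappa_c$ and $\kappa_{c'}$ are $O(\delta(c)+\delta(c'))$ on half of $B(c,\nu)\cap B(c',\nu)$. Lemma 3, applied to $(g_c-g_{c'})/\tau_c$, gives
$$
\Big|\log\frac{\tau_c}{\tau_{c'}}\Big|+|B_c-B_{c'}|+\sup_{B(c,\nu)}\Big|\frac{g_c-g_{c'}}{\tau_c}\Big|\lesssim\delta(c)+\delta(c'). \tag{8}
$$
We use these fits at the points of the lattice $\frac{\nu}{4\sqrt d}\mathbb Z^d$. The lattice point $c(s)$ nearest to $s$ is within $\nu/8$ of it. By (4) and (6),
$$
\int_{|s|\le R-1}\Big[\delta(c(s))^2+\mathbf 1_{c(s)\text{ good}}\min\big(1,\kappa_{c(s)}(s)^2\big)\Big]ds\lesssim\varepsilon^2. \tag{9}
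$$

## B Main Theoretical Results

### B.1 Proof of Theorem 1

**Construction.** Use the true priors. Write $G(s)=V(s)^\top H(s)^2V(s)$, with $V$ unit upper triangular and $H=\operatorname{diag}(h_k)$ positive. These matrices and their inverses are bounded and Lipschitz. Let $b=C_0\nu\sqrt{\log\gamma}$ with $C_0$ large, and let $\ell=b^{1/3}$.

Tile $\mathbb R^d$ by cubes $\mathcal C=c+[0,\ell)^d$, and on each cube set
$$\mu(s)=c+\big(V(c)(s-c)\bmod\ell\big).$$
Each coordinate is shifted cyclically by a function of the later coordinates. Hence $\mu$ is a volume-preserving bijection of $\mathcal C$. Define
$$
f=f_*\circ\mu^{-1},\qquad \rho(s)=\operatorname{dist}\big(\{s,\mu(s)\},\partial\mathcal C\big),\qquad \alpha=\min(1,\rho/b),\qquad \sigma_k=\nu\alpha/h_k,
$$
with $\alpha=1$ on the null set where $\rho=0$. The ratios $\sigma_k/\sigma_l=h_l/h_k$ are as claimed. Since $\prod_kh_k=\sqrt{\det G}$,
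$$
\Delta_u=\tfrac12\mathbb E\big[\gamma^2|f(Z)-X|^2-d\big]-d\,\mathbb E\log\alpha(S)+\mathbb E\log\frac{p^*(S)}{p^*(Z)}, \tag{10}
$$
where $Z=\mu(S)+\nu\alpha H^{-1}w$ and $w$ is standard normal.

**Reconstruction term.** Suppose $|z-\mu(s)|<\rho(s)/C$. Then $z$ and $s'=s+V(c)^{-1}(z-\mu(s))$ both lie in $\mathcal C$, and $\mu(s')=z$. Thus $f(z)=f_*(s')$.

As $\alpha\le\rho/b$, this applies to $Z$ unless $|w|\gtrsim C_0\sqrt{\log\gamma}$. For large $C_0$, that event has probability $O(\nu^8)$. We always have $|f(Z)-X|\lesssim1+|w|$, so it contributes $O(\nu^2)$ to (10). Outside it,
$$f(Z)-X=\nu\alpha J(S)V(c)^{-1}H(S)^{-1}w+O(\nu^2|w|^2).$$
It follows that
$$\gamma^2\,\mathbb E\big[|f(Z)-X|^2\,\big|\,S\big]\le\|H(S)V(S)V(c)^{-1}H(S)^{-1}\|_F^2+O(\nu).$$
This matrix is unit triangular, with off-diagonal entries $O(\ell)$. The first term of (10) is therefore at most $C(\ell^2+\nu)$.

**Entropy term.** Since $\mu$ preserves volume, $\{\rho\le a\}$ occupies a fraction at most $4da/\ell$ of each cube. Hence
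$$\operatorname{avg}_{\mathcal C}(-\log\alpha)\le\int_0^\infty\frac{4db\,e^{-v}}{\ell}\,dv=\frac{4db}\ell .$$
The Gaussian upper bound on $p^*$ gives $\sum_{\mathcal C}|\mathcal C|\sup_{\mathcal C}p^*\lesssim1$. The second term is thus $O(b/\ell)$.

**Prior term.** The Hessian of $\log p^*$ is bounded, so replacing $Z$ by $\mu(S)$ changes the third term by $O(\nu^2)$. Let $Y=\log\big(p^*(\mu(S))/p^*(S)\big)$. Volume preservation gives $\mathbb Ee^Y=1$, and $|Y|\lesssim\ell(1+|S|)$. Therefore
$$-\mathbb EY=\mathbb E[e^Y-1-Y]\le\mathbb E[Y^2e^{|Y|}]\lesssim\ell^2 .$$
Altogether, $\Delta\lesssim\ell^2+b/\ell+\nu\lesssim b^{2/3}$.

**IMA mixings.** Here $V=I$, and we take $\mu=\mathrm{id}$ and $\alpha=1$. Expand $f_*$ to second order with a third-order remainder. The contribution of order $\nu$ to the first term of (10) is odd in $w$, so $\Delta=O(\nu^2)$. ∎

**Remark.** Discontinuities are not essential. Mollify first $\mu^{-1}$ in the decoder, and then $\mu$ and $\log\alpha$ in the encoder. By dominated convergence and the integrability of $\log\alpha$, this changes (10) arbitrarily little.

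### B.2 Proof of Proposition 1

Fix $u$ and $i$. Divide the segment from $S$ to $S+re_i$ into $N=\lceil2r/\nu\rceil$ equal steps with endpoints $S_0,\dots,S_N$, and let $c_j=c(S_j)$. Then $|c_{j+1}-c_j|\le\nu$, $N\varepsilon\to0$ and $r\to0$.

We may restrict to $|S|\le R-2$, since $R$ is arbitrary. By (9), $\sum_j\delta(c_j)$ has expectation $O(N\varepsilon)$ on this event. So, with probability tending to one, all $c_j$ are good. Also by (9), $\kappa_{c_0}(S_0)$ and $\kappa_{c_N}(S_N)$ are $o_P(1)$.

Summing (8) gives $\tau_{c_j}=\sigma(S)(1+o_P(1))$ and $B_{c_j}=B_{c_0}+o_P(1)$, uniformly in $j$. The mismatches between consecutive fits, and between $\mu$ and the fits at the two ends, sum to $\sigma(S)\,o_P(1)$. Thus
$$
\mu(S+re_i)-\mu(S)=\frac{\gamma r}N\sum_{j<N}\operatorname{diag}(\tau_{c_j})B_{c_j}e_i+\sigma(S)\,o_P(1).
$$
Since $\gamma r\ge1$, this proves (2) with $B=B_{c(S)}$.

Both $\mu(S)$ and $\mu(S+re_i)$ are $O_P(1)$, because the laws of $S$ and $S+re_i$ are comparable on bounded sets. The rows of $B$ have norms bounded below, so (2) gives $\gamma r\sigma(S)=O_P(1)$. Taking $r=\nu/(a\varepsilon)$, we get $\sigma(S)=O_P(a\varepsilon)$ for every sequence $a\to\infty$ with $a\le1/\varepsilon$. As $a$ may diverge arbitrarily slowly, $\sigma(S)=O_P(\varepsilon)$. ∎

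### B.3 Proof of Proposition 2

Work under $Q_u$, and write $Z=\mu_u(S)+\sigma_u(S)w$. By (5), $\Lambda_u=O_P(\varepsilon)$. On the set $\{|z|\le R,\ |\Lambda_u|\le1\}$ we have $Q_u\lesssim P_u\lesssim P_{u'}$. Applying (5) to $u'$ therefore gives $\Lambda_{u'}=O_P(\varepsilon)$ under $Q_u$ as well.

The decoder cancels in $\Lambda_u-\Lambda_{u'}$, which leaves
$$
\Theta_S(w):=\log\frac{q_{u'}(Z|S)}{q_u(Z|S)}=\log\frac{p_{u'}}{p_u}(Z)-\log\frac{p^*_{u'}}{p^*_u}(S)+O_P(\varepsilon).
$$
By Proposition 1, we may replace $Z$ by $\mu_u(S)$ on the right. Thus $\Theta_S(w)=E(S)+O_P(\varepsilon)$, where $E(S)$ is the difference of the two log-ratios in (3).

Fix $\eta>0$. By Markov's inequality, with probability at least $1-\eta$ over $S$, we have $|\Theta_S(w)-E(S)|\le C_\eta\varepsilon$ on a set of $w$ of Gaussian measure at least $1/2$. Since $\Theta_S$ is quadratic in $w$, Lemma 3 shows that all coefficients of $\Theta_S-E(S)$ are $O_P(\varepsilon)$.

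The identity $\mathbb E_we^{\Theta_S(w)}=1$ now forces $E(S)=O_P(\varepsilon)$, which is (3). The quadratic and linear coefficients give $\sigma_{u'}/\sigma_u=1+O_P(\varepsilon)$ and $(\mu_{u'}-\mu_u)/\sigma_u=O_P(\varepsilon)$. Together with $\sigma_u=O_P(\varepsilon)$, this proves the remaining claim. ∎

### B.4 Proof of Theorem 2

Work under one $Q_u$. By Proposition 1, (3) also holds with $Z$ in place of $\mu_u(S)$. Each log-ratio is affine in the statistics $(z_k,z_k^2)_k$, with bounded coefficients. By Assumption 2, we can solve these equations for $(S_k,S_k^2)_k$. For each $j$, this gives
$$S_j=A(Z)+O_P(\varepsilon),\qquad S_j^2=\tilde A(Z)+O_P(\varepsilon),$$
where $A$ and $\tilde A$ are deterministic sums of univariate quadratics with bounded coefficients.

Hence $(A^2-\tilde A)(Z)=O_P(\varepsilon)$. By (5), $|A^2-\tilde A|\lesssim\varepsilon$ on a bounded set whose Lebesgue measure is bounded below. By Lemma 3, all coefficients of $A^2-\tilde A$ are $O(\varepsilon)$.

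Write $A=a_0+\sum_k(\alpha_kz_k^2+\beta_kz_k)$. Since $S_j$ is not constant, some pair $(\alpha_k,\beta_k)$ has norm bounded below. We compare the coefficients that are absent from $\tilde A$:

- the monomials involving both $z_k$ and $z_l$ give $(\alpha_l,\beta_l)=O(\varepsilon)$ for $l\ne k$;
- $z_k^4$ gives $\alpha_k^2=O(\varepsilon)$, so $|\beta_k|\asymp1$;
- $z_k^3$ then gives $\alpha_k=O(\varepsilon)$.

Thus $S_j=a_0+\beta_kZ_k+O_P(\varepsilon)$. For large $\gamma$, distinct $j$ yield distinct $k$, since otherwise two coordinates of $S$ would be affinely dependent. This defines $\psi_\gamma$ with $\psi_\gamma(\mu_u(S))-S=O_P(\varepsilon)$. By Proposition 2, the same $\psi_\gamma$ works for every label. The three special cases follow from Theorem 1 and $\Delta\ge-C\nu^2$. ∎

### B.5 Proof of Theorem 3

It suffices to prove the claims about the error. Indeed, if $\varepsilon^2=o(\nu)$ along a subsequence, Theorem 2 gives error $O_P(\varepsilon)=o_P(\nu/\varepsilon)$. If $\varepsilon^2=o(\nu^{2/3})$, it gives error $o_P(\nu^{1/3})$. These contradict the respective claims.

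Reparametrizing the latent space by $\psi_\gamma$ preserves $\Delta$ and changes $K$ and $L$ by bounded amounts. We may thus assume $\psi_\gamma=\mathrm{id}$. Fix $u$.

**Part 1.** Suppose $\mu(S)-S=o_P(\nu/\varepsilon)$. Choose $r$ with $\nu\le r=o(\nu/\varepsilon)$ and $\mu(S)-S=o_P(r)$. Then $D_r\mu(S)=I+o_P(1)$. By (2), the bounded matrix $B$ is diagonal up to $o_P(1)$. So $G(S)$ is almost surely diagonal, and by continuity $f_*$ satisfies IMA. This is a contradiction.

**Part 2.** Let $\bar\varepsilon=\max(\varepsilon,\nu^{1/3})$, and suppose $\mu(S)-S=o_P(\nu/\bar\varepsilon^2)$. Choose $r$ such that
$$
\nu/r\to0,\qquad r\bar\varepsilon^2/\nu\to0,\qquad \mu(S)-S=o_P(r). \tag{11}
$$
In particular, $r=o(\bar\varepsilon)$. Since $Z-S\to0$ in probability, (5) shows that the Gaussian $p$ converges to $p^*$. We pass to subsequences freely.

*Step 1: selecting a cube.* Fix a closed ball on which $G$ is nowhere diagonal, and pack a fixed fraction of it with disjoint cubes of side $2r$. By (4), (11) and Markov's inequality, one of them satisfies
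$$\operatorname{avg}\mathcal E\lesssim\varepsilon^2,\qquad\operatorname{avg}\min(1,|\mu(s)-s|/r)\to0 .$$
Let $\mathcal C$ be the concentric cube of side $r$, with center $s_0\to s_\infty$. Set $A=G(s_\infty)^{-1/2}$. We will show that $A$ has orthogonal rows. This is a contradiction, since $AA^\top=G(s_\infty)^{-1}$.

*Step 2: gluing the fits.* Take a smooth partition of unity $(\varphi_c)$ consisting of lattice translates of a bump, with $\varphi_c$ supported in $B(c,\nu/4)$ and $|\nabla^j\varphi_c|\lesssim\nu^{-j}$. Put
$$g=\sum_{c\text{ good}}\varphi_cg_c,\qquad \bar\delta(s)=\min\Big(\delta_0,\max_{|c-s|\le\nu}\delta(c)\Big).$$
Then $\operatorname{avg}_{\mathcal C}\bar\delta^2\lesssim\varepsilon^2$. Let $\chi_1$ be the sum of those $\varphi_c$ for which all lattice points within $\nu/2$ of $c$ are good. It satisfies $1-\chi_1+\nu|\nabla\chi_1|\lesssim\bar\delta^2$. On its support, with $c=c(s)$, (8) gives
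$$
\Big|\frac{g-g_c}{\tau_c}\Big|+\big|\nu\operatorname{diag}(\tau_c)^{-1}Dg-B_c\big|+\nu^2\big|\operatorname{diag}(\tau_c)^{-1}D^2g\big|\lesssim\bar\delta. \tag{12}
$$

If $m_c+\tau_cw$ is bounded for some bounded $w$, then (7) gives $\prod_k\tau_{c,k}\asymp\nu^d$. The bound on $\sigma_k/\sigma_l$ and (6) then give $\tau_{c,k}\asymp\nu$ for every $k$.

This applies wherever $\chi_1(s)>0$, $\kappa_c(s)\le1$ and $|\mu(s)-s|\le r$. These conditions hold on all but a vanishing fraction of $\mathcal C$, and there $|g-\mu|\lesssim\nu$. Hence $(g-s)/r\to0$ in normalized measure on $\mathcal C$.

Let $\zeta$ be a smooth cutoff supported in the unit ball and equal to $1$ near the origin. Put $\chi=\chi_1\,\zeta((g-s)/r)$. On the support of $\chi$, the point $g(s)$ is bounded, so again $\tau_{c,k}\asymp\nu$, and $|Dg|\lesssim1$. By (11),
$$\operatorname{avg}_{\mathcal C}\big(1-\chi+r|\nabla\chi|\big)\lesssim r\varepsilon^2/\nu+o(1)\to0 .$$

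*Step 3: rescaling.* Set $y=G(s_0)^{1/2}(s-s_0)/r$ and $\tilde g=(g-s_0)/r$. Restrict $y$ to a fixed small ball $\Omega$, and let $F=D_y\tilde g$. In these variables, $\chi\to1$ and $\nabla\chi\to0$ in $L^1(\Omega)$. On the support of $\chi$, (7) and (12) give
$$
F=\operatorname{diag}(a)\,\mathsf O+O(\bar\delta+r),\qquad \prod_ka_k=\omega_*,\qquad|\nabla F|\lesssim r\bar\delta/\nu. \tag{13}
$$
Here $\mathsf O$ is an orthogonal matrix depending on $y$, and $a_k=\gamma\tau_{c,k}(1+O(\bar\delta+r))\asymp1$. The number $\omega_*=p^*(s_0)/\big(p(s_0)\sqrt{\det G(s_0)}\big)$ does not depend on $y$ and tends to $\det A$.

The function $\chi\,(\tilde g-G(s_0)^{-1/2}y)$ is bounded and tends to zero in measure. Its gradient is $\chi(F-G(s_0)^{-1/2})+O(|\nabla\chi|)$. Consequently,
$$\chi F\rightharpoonup A. \tag{14}$$

*Step 4: setting (a).* The ratios $\sigma_k/\sigma_l$ vary by $O(r)$ on the cube. By (6) and (13), $a$ converges in measure to a constant $\bar a$ with $\prod_k\bar a_k=\det A$. By (14), the rows of $A$ satisfy $|A_k|\le\bar a_k$. Thus $\prod_k|A_k|\le\det A$. Equality must hold in Hadamard's inequality, so the rows are orthogonal.

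*Step 5: conservation laws in setting (b).* Divide $\tilde g$ by $\sqrt{\omega_*}$, and rescale $A$ accordingly, so that $a_1a_2=1$. For small $\delta_0$, $\det F$ does not vanish on the support of $\chi$. Hence $\chi\mathbf 1_{\det F>0}$ has gradient bounded by $|\nabla\chi|$. By Poincaré's inequality it tends to a constant, which must be $0$ or $1$. After changing the sign of $\tilde g_2$ if necessary, we may replace $\chi$ by $\chi\mathbf 1_{\det F>0}$.

On the support of $\chi$, write
$$\nabla\tilde g_1=e^{-v}n,\qquad\nabla\tilde g_2=(e^vn+\varrho)^\perp,\qquad n=(\cos\theta,\sin\theta),$$
where $\perp$ denotes rotation by $\pi/2$. By (13), $v$ is bounded, $|\varrho|\lesssim\bar\delta+r$, and $|\nabla\theta|+|\nabla v|\lesssim r\bar\delta/\nu$. Let $\partial_n$ and $\partial_\perp$ be the derivatives along $n$ and $n^\perp$. Both gradients are curl-free, which reads
$$
\partial_n\theta+\partial_\perp v=0,\qquad\partial_nv+\partial_\perp\theta=-e^{-v}\operatorname{div}\varrho .
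$$

For integers $N\ge2$ and $\omega_N=\pm\sqrt{N^2-1}$, define
$$\Phi_N=E_N\big(Nn+(\omega_N+i)n^\perp\big),\qquad E_N=e^{i(N\theta+\omega_Nv)} .$$
Using $\operatorname{div}n=\partial_\perp\theta$ and $\operatorname{div}n^\perp=-\partial_n\theta$, we compute
$$
\operatorname{div}\Phi_N=i\omega_NE_N\big[(\omega_N+i)(\partial_n\theta+\partial_\perp v)+N(\partial_nv+\partial_\perp\theta)\big]=M\operatorname{div}\varrho,
$$
where $M=-i\omega_NNE_Ne^{-v}$. Therefore
$$\operatorname{div}(\chi\Phi_N)=\operatorname{div}(\chi M\varrho)+\Phi_N\cdot\nabla\chi-\varrho\cdot\nabla(\chi M).$$
For fixed $N$, the first term tends to zero in $H^{-1}$. The other two have $L^1$ norm at most a constant times
$$\int|\nabla\chi|+\frac r\nu\int\bar\delta(\bar\delta+r)\lesssim o(1)+\frac{r\bar\varepsilon^2}\nu\to0 .$$
So Lemma 4 applies to the fields $\chi\Phi_N$ and their complex conjugates.

*Step 6: excluding oscillations.* Extend $(\theta,v)$ by zero outside the support of $\chi$. Let $\langle\cdot\rangle$ denote the mean under its Young measure at a typical point of $\Omega$, with $\theta$ taken modulo $2\pi$. Consider the Hermitian form $\mathcal H(Y,Y')=(\bar Y\wedge Y')/2i$ on $\mathbb C^2$. Lemma 4 gives
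$$\mathcal H(\langle\Phi_N\rangle,\langle\Phi_{N'}\rangle)=\langle\mathcal H(\Phi_N,\Phi_{N'})\rangle .$$
If the same sign is chosen in $\omega_N$ and $\omega_{N+1}$, direct calculation yields
$$
\mathcal H(\Phi_N,\Phi_N)=N,\qquad\mathcal H(\Phi_N,\Phi_{N+1})=\Big(N+\frac12+\frac{N\omega_{N+1}-(N+1)\omega_N}{2i}\Big)e^{i(\theta+(\omega_{N+1}-\omega_N)v)} .
$$
The form $\mathcal H$ has signature $(1,1)$, so its Gram determinants are nonpositive. Applied to $\langle\Phi_N\rangle$ and $\langle\Phi_{N+1}\rangle$, this gives
$$N(N+1)\le(N+O(1))^2\,\big|\langle e^{i(\theta+(\omega_{N+1}-\omega_N)v)}\rangle\big|^2 .$$
Letting $N\to\infty$, we obtain $|\langle e^{i(\theta\pm v)}\rangle|=1$ for both signs.

The Young measure therefore has an atom $(\theta_0,v_0)$, and both $\theta-\theta_0$ and $v-v_0$ are multiples of $\pi$ on its support. There, with $\omega_2=\sqrt3$,
$$\Phi_2=\cos(\theta-\theta_0)\,e^{i\sqrt3(v-v_0)}\,\Phi_2(\theta_0,v_0).$$
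Since $\mathcal H(\langle\Phi_2\rangle,\langle\Phi_2\rangle)=2$, the unimodular prefactor has a mean of modulus one, and so it equals $1$. As $\sqrt3$ is irrational, $v=v_0$, and then $\theta=\theta_0$.

The Young measure is thus a point mass. By (14), the rows of $A$ are multiples of $n(\theta_0)$ and $n(\theta_0)^\perp$, which are orthogonal. ∎

## C Auxiliary results

### C.1 Mass of the decoder kernel and two classical lemmas

**Lemma 2.** *For every $z$, $\int k(s|z)\,ds\le(1+C\nu^2)e^{-t(z)^2/4}$.*

*Proof.* Let $f_*(s_0)$ be a point of $f_*(\mathbb R^d)$ nearest to $f(z)$. Put $a=f(z)-f_*(s_0)$ and $b(y)=f_*(s_0+y)-f_*(s_0)$, so that $|a|=\nu t$. Laplace's method gives
$$\int\sqrt{\det G(s_0+y)}\,(2\pi\nu^2)^{-d/2}e^{-|b|^2/2\nu^2}dy=1+O(\nu^2). \tag{15}$$
Indeed, the terms of order $\nu$ are odd, and the remainder is uniform in $s_0$ by Assumption 1.

Since $a$ is orthogonal to the range of $J(s_0)$, we have $2|a\cdot b|\le C_1|a||b|^2$. If $C_1|a|\le1/2$, then
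$$|b-a|^2\ge|a|^2+(1-C_1|a|)|b|^2 .$$
Applying (15) with variance $\nu^2/(1-C_1|a|)$ bounds the mass by $(1+C\nu^2)e^{-t^2/2+C\nu t}$. The claim follows from $C\nu t\le t^2/4+C^2\nu^2$.

Otherwise $t\gtrsim\gamma$. By the choice of $s_0$, $|b-a|\ge|a|$, and hence also $|b-a|\ge|b|/2$. Thus $|b-a|^2\ge\frac34|a|^2+\frac1{16}|b|^2$, and the mass is at most $Ce^{-3t^2/8}\le e^{-t^2/4}$. ∎

**Lemma 3** (Remez inequality [3]). *Let $W$ be a subset of a fixed ball with Lebesgue measure bounded below. Every polynomial $\Theta$ of bounded degree has coefficient norm $\|\Theta\|\lesssim\sup_W|\Theta|$.*

Applying this to the half of $W$ on which $|\Theta|$ is smallest also gives $\min(1,\|\Theta\|^2)\lesssim\int_W\min(1,\Theta^2)$.

**Lemma 4** (Div-curl lemma with Murat's lemma [15, 16, 21]). *Let $Y_j,Y_j'$ be uniformly bounded $\mathbb C^2$-valued fields on a planar ball, with weak limits $Y,Y'$. Suppose that the divergence of each is the sum of a term tending to zero in $H^{-1}$ and a term bounded in $L^1$. Then $Y_j\wedge Y_j'\rightharpoonup Y\wedge Y'$, where $\wedge$ is the $2\times2$ determinant.*

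### C.2 Proof of Lemma 1

Write $\delta=\delta(c)$, $J=J(c)$, $G=G(c)$ and $s=c+\nu y$, with $y$ in the unit ball $\mathbb B$. Note that $\nu\le\delta$. Choose $y_0$ with $|y_0|\le1/2$ at which $\mathcal E\lesssim\delta^2$. Let $m_0$ and $\tau$ be the encoder's mean and standard deviations there, and use the latent coordinates $w=(z-m_0)/\tau$.

As densities in $w$, $q(\cdot|y_0)$ is the standard normal density $\phi$, and
$$
Q=p^*(c+\nu y)\,q(w|y),\qquad P=\sqrt{\det G(c+\nu y)}\;\tilde p(w)\,(2\pi)^{-d/2}e^{-|F(y)-a(w)|^2/2}.
$$
Here $F(y)=(f_*(c+\nu y)-f_*(c))/\nu=Jy+O(\nu|y|^2)$ and $a(w)=(f(z)-f_*(c))/\nu$. The function $\tilde p(w)=\gamma^dp(z)\prod_k\tau_k$ has integral $\gamma^d$.

**Step 1: the decoder is bounded on a large set.** We have $\int_{\mathbb B}\int P\,dw\,dy\lesssim1$. By Markov's inequality, there is $W\subset\mathbb B$ with $|W|\ge|\mathbb B|/2$ on which
$$P(y_0,w)\asymp1,\qquad t\lesssim\delta,\qquad\tilde p\lesssim\gamma^d,\qquad\int_{\mathbb B}P(y,w)\,dy\lesssim1 .$$
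The first and third bounds give $|a|^2\lesssim\log\gamma$. By the second, $a=F(y')+O(\delta)$ for some $y'$ with $|y'|^2\lesssim\log\gamma$. Thus $a=Jy'+O(1)$, and
$$\log P(y,w)=(y-y_0)\cdot Gy'+O(1)\quad\text{on }\mathbb B.$$
The fourth bound now forces $|y'|\lesssim1$. Hence $a=Jy'+O(\delta)$ is bounded, and $P\asymp1$ on $\mathbb B\times W$. In particular,
$$\int_W\min(1,\Lambda(y,w)^2)\,dw\lesssim\mathcal E(c+\nu y). \tag{16}$$

**Step 2: the natural parameters are nearly affine.** Let $\Theta_y(w)=\log q(w|y)+y\cdot Gy/2$. This is a sum of univariate quadratics in $w$. For $w\in W$, it equals a bounded affine function of $y$, minus $\Lambda(y,w)$, plus $O(\nu)$.

For $i=1,\dots,d$, choose $y_i$ within $1/(100d)$ of $y_0+e_i/4$ at which $\mathcal E\lesssim\delta^2$. By (16), after discarding at most half of $W$, we have $|\Lambda(y_i,w)|\lesssim\delta$ on $W$ for $i=0,\dots,d$.

Let $\bar\Theta_y$ be the interpolant of $\Theta_{y_0},\dots,\Theta_{y_d}$ that is affine in $y$. Its coefficients are bounded by Lemma 3, and $\Theta_y-\bar\Theta_y=-\Lambda(y,\cdot)+O(\delta)$ on $W$. Lemma 3 and (16) give
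$$\int_{\mathbb B}\min\big(1,\|\Theta_y-\bar\Theta_y\|^2\big)\,dy\lesssim\delta^2. \tag{17}$$

**Step 3: normalization forces orthogonality.** Write
$$\bar\Theta_y(w)=\sum_k\big(-\lambda_kw_k^2/2+b_kw_k\big)+b_0 .$$
The coefficients are affine in $y$, with $\lambda_k(y_0)=1$ and $b_k(y_0)=0$ for $k\ge1$. Consider
$$\Psi(y)=\sum_k\Big(\frac{b_k^2}{2\lambda_k}-\frac12\log\frac{\lambda_k}{2\pi}\Big)+b_0-\frac12\,y\cdot Gy .$$
The same expression formed from $\Theta_y$ vanishes, because $q(\cdot|y)$ integrates to one. Where $\|\Theta_y-\bar\Theta_y\|\le1$, this identity bounds the precisions of $q(\cdot|y)$ below by a positive constant.

By (17), the $\lambda_k$ are bounded below outside a set of measure $O(\delta^2)$. They have bounded slopes, so for small $\delta_0$ they are bounded below on all of $\mathbb B$. It follows that $|\Psi(y)|\lesssim\min(1,\|\Theta_y-\bar\Theta_y\|)$, and hence $\|\Psi\|_{L^2(\mathbb B)}\lesssim\delta$.

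The field $T=(\prod_k\lambda_k^2)\nabla\Psi$ is a polynomial of bounded degree. For a fixed bump $\varphi\ge0$ in $\mathbb B$,
$$\|T\|^2\lesssim\int\varphi|T|^2=-\int\Psi\operatorname{div}\Big(\varphi\,T\prod_k\lambda_k^2\Big)\lesssim\delta\|T\| .$$
So $\Psi$ and its derivatives up to order four are $O(\delta)$ on $\mathbb B$.

For a unit vector $\xi$, put $l=(D\lambda)\xi$ and $\beta=(Db)\xi$, where $b=(b_1,\dots,b_d)$. The Taylor coefficients of $\Psi$ at $y_0$ along $\xi$, of orders two, three and four, are
$$
\sum_k\Big(\frac{\beta_k^2}2+\frac{l_k^2}4\Big)-\frac{\xi\cdot G\xi}2,\qquad-\sum_k\Big(\frac{\beta_k^2l_k}2+\frac{l_k^3}6\Big),\qquad\sum_k\Big(\frac{\beta_k^2l_k^2}2+\frac{l_k^4}8\Big).
$$
All three are $O(\delta)$. The last gives $|D\lambda|\lesssim\delta^{1/4}$. The first then shows that $Db$ has a bounded inverse, so we may regard $l$ as a linear function of $\beta$.

The monomials $\beta_k^2\beta_j$ are distinct for distinct pairs $(k,j)$. The third-order coefficient therefore gives $|D\lambda|\lesssim\delta+|D\lambda|^3$, and so $|D\lambda|\lesssim\delta$. Returning to the second-order coefficient, $(Db)^\top Db=G+O(\delta)$. By polar decomposition, $Db=B+O(\delta)$ with $B^\top B=G$. Thus, coefficient-wise,
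$$\bar\Theta_y(w)-y\cdot Gy/2=\log\phi\big(w-B(y-y_0)\big)+O(\delta). \tag{18}$$
Together with (17), this proves (6) for $\tau_c=\tau$, $B_c=B$ and $m_c=m_0-\operatorname{diag}(\tau)By_0$.

**Step 4: the volume element.** Let $w\in W$, with $a(w)=Jy'+O(\delta)$ as in Step 1. By (18) and $|\Lambda(y_i,w)|\lesssim\delta$, the function
$$
y\mapsto\log\frac{\tilde p(w)\sqrt{\det G}}{p^*(c)}-\frac12|B(y-y')|^2+\frac12|B(y-y_0)-w|^2
$$
is $O(\delta)$ at $y_0,\dots,y_d$. It is affine in $y$, so its gradient is $O(\delta)$, which means $By'=By_0+w+O(\delta)$. The two quadratic terms therefore cancel up to $O(\delta)$, and the logarithm is $O(\delta)$ on $W$.

If $p$ is Gaussian, this logarithm is a quadratic polynomial in $w$. By Lemma 3 its coefficients are $O(\delta)$. Shifting $w$ by the bounded vector $By_0$ gives (7). ∎
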